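# A Sharp Phase Transition from General to Specific Layers in Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a trained convolutional network are observed to pass from general to specific as their depth increases. For nonlinear networks of any width in a random-task model, we prove that this transition occurs, show that it is abrupt, and locate it. An image has $D$ independent cells, the source task has $K$ labels, and the network downsamples in each of its $L\asymp\log D$ layers. While a position of the feature map stands for fewer than about $\sqrt{KD}$ cells, every accurate network keeps almost all of the content of the image, and the layer transfers to new tasks with vanishing error. Beyond that point, every accurate network of nearly minimal weight norm keeps a vanishing fraction of it, and no head improves on reusing the source prediction. The change takes $O(\sqrt{L\log L})$ layers, and this order is sharp. The result covers all approximate minimizers of the source loss with suitable weight decay. We also determine, up to logarithmic factors, the weight norm needed to keep any given layer general. For overlapping kernels, the statement on transfer error lets the head see a vanishing fraction of the input cells.

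## 1. Introduction

A convolutional neural network (CNN) trained on one image task can often be reused on another, provided that only its lower layers are kept. Yosinski et al. (2014) call the reusable layers *general* and the others *specific*. They ask whether the change is sudden or gradual, and at what depth it takes place. Anonymous (n.d.) treats it as a phase transition and estimates its location by projection correlation, assuming a gap between consecutive layers. Masarczyk et al. (2023) call the loss of transfer in the upper layers the tunnel effect. Harun et al. (2024) find that more classes, higher resolution and less downsampling weaken this effect, and they call for a theory of it.

Existing theory leaves several gaps. First, results on compression with depth concern linear networks (Wang et al., 2023), models with free features (Súkeník et al., 2023), or ranks as the depth grows for a fixed task (Timor et al., 2023; Jacot, 2023; Patel & Shwartz-Ziv, 2024). The closest is Wen & Jacot (2024), who show that CNNs of almost optimal norm keep few frequencies in most layers, when their upper and lower bounds on the norm match. These results do not locate a transition in transfer error. Second, guarantees that early layers are invertible rely on random weights (Gilbert et al., 2017). They do not explain why a trained layer keeps what its own task does not need. Third, accuracy alone cannot force forgetting, since accurate invertible networks exist (Jacobsen et al., 2018). To our knowledge, no earlier result proves both phases for the same nonlinear network.

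We show that weight sharing produces the first phase and weight decay the second. Suppose that each position of a feature map stands for a patch of $r$ cells. Since filters are shared, a unit does not know where its patch lies. It can pass on the patch itself, which takes $r$ numbers. It can also pass on the contribution of the patch to each of $K$ scores at each of $D/r$ possible locations, which takes $KD/r$ numbers. If $r\ll KD/r$, these contributions determine the patch, so an accurate network has to keep it. If $r\gg KD/r$, passing on the contributions is cheaper. The two counts cross at $r=\sqrt{KD}$.

For linear networks this is a count of matrix ranks, of the kind used for tensor networks (Oseledets, 2011; Cohen et al., 2016) and in Page's curve (Page, 1993). A nonlinear network is not bound by ranks. It may pack many features into one channel, or let the context decide what is sent. Our main technical step shows that such devices save at most logarithmic factors. We evaluate the network on a Hadamard design of spliced images that share most of their hidden units, and bound the information that these shared units can pass.

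Section 2 gives the information inequality that we need. Section 3 defines the model and states the phase transition. Section 4 applies it to weight decay, and Section 5 compares it with reported experiments. All proofs are in the supplement.

## 2. Information passed by a chain of layers

Write $\mathrm{mmse}(H\mid U)=\mathbb E\|H-\mathbb E[H\mid U]\|^2$ and $\mathrm{Var}(H)=\mathbb E\|H-\mathbb EH\|^2$. Mutual information is measured in nats, and $s_i(T)$ are the singular values of $T$.

**Theorem 2.1.** *Let $\Phi=\sigma_J\circ T_J\circ\cdots\circ\sigma_1\circ T_1$, where the $T_j$ are matrices and the $\sigma_j$ are 1-Lipschitz. Let $H$ be a square-integrable function of a random element $X$. For any $t_1,\dots,t_J>0$ there is a random variable $U$ with*
$$I(X;U)\le\sum_{j,i}\log^+\frac{s_i(T_j)}{t_j},\qquad \mathrm{mmse}(\Phi(H)\mid U)\le \mathrm{Var}(H)\prod_jt_j^2 .$$
*In particular, for every $R>0$ there is a $U$ with*
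$$I(X;U)\le R,\qquad \mathrm{mmse}(\Phi(H)\mid U)\le \mathrm{Var}(H)\prod_{j=1}^J\frac{J\|T_j\|_F^2}{R}.\tag{1}$$

**Remark 2.2.** The bound involves no dimension and no smoothness beyond the Lipschitz property. Its proof applies the Gaussian test channel (Cover & Thomas, 2006) one layer at a time, in the spirit of data-rate theorems in control (Nair & Evans, 2004).

## 3. The generality of layers

Fix the image dimension $d\ge1$ and a kernel size $w\ge2$. Put $q=2^d$ and $\Lambda_j=(\mathbb Z/2^{L-j}\mathbb Z)^d$. An image $X=(X_i)_{i\in\Lambda_0}$ has $D=q^L$ cells.

**Assumption 1 (Cells and words).** *The cells are i.i.d. vectors with $\mathbb E\|X_i\|^2\le1$. Each cell determines a word $A_i$, uniform on $\{1,\dots,V\}$, where $2\le V\le D^{c_0}$. The one-hot code of $A_i$ is computed from $X_i$ by a ReLU network with one hidden layer, whose dimensions and weight norms are at most $D^{c_0}$. The number of labels satisfies $K\le D^\alpha$ for a fixed $\alpha<1$.*

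The simplest case is a binary image. In general a cell may carry arbitrary nuisance variation besides its word.

**Tasks.** Let $\psi(1),\dots,\psi(V)\in\mathbb R^{V-1}$ be the unit vertices of a centered regular simplex, and let $\Psi(X)=D^{-1/2}(\psi(A_i))_i$. Let $G,G'$ be independent standard Gaussian matrices with $K$ rows, and fix $\rho\in[0,1)$. The source and target scores are
$$f^s(X)=G\Psi(X),\qquad f^t(X)=\big(\rho G+\sqrt{1-\rho^2}\,G'\big)\Psi(X).$$
The labels are $Y^s=\operatorname{sign}f^s(X)$ and $Y^t=\operatorname{sign}f^t(X)$, both in $\{\pm1\}^K$. The network may depend on $G$ in any way, but not on $G'$.

**Networks.** Let $H_0=X$ and
$$H_{j,p}=\sigma_j\Big(W_j\,(H_{j-1,\,2p+e})_{e\in\{0,\dots,w-1\}^d}\Big),\qquad p\in\Lambda_j,\quad 1\le j\le L.$$
The widths are arbitrary. Each $\sigma_j$ is any 1-Lipschitz map, which may include a bias, and $\sigma_L$ takes values in $[-1,1]^K$. A *ReLU network* uses biased ReLUs and clips its output. Put $\|W\|^2=\sum_j\|W_j\|_F^2$.

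One real number can encode all the words, so features must be read at finite precision. As in Goldfeld et al. (2019), we model this by Gaussian noise. For $1\le m<L$ let
$$Z_m=H_m+\eta\sqrt{v_m}\,\xi,\qquad v_m=\mathrm{Var}(H_{m,p}),\qquad \eta=D^{-c_1},$$
where $\xi$ is standard Gaussian. Here $c_1$ is any constant above a threshold depending on $d$ and $c_0$, so features have $O(\log D)$ bits of precision. Let $\widehat Y$ be the output of the remaining layers on $Z_m$. The source error is
$$\varepsilon_m=K^{-1}\mathbb E\|\widehat Y-Y^s\|^2,\qquad \varepsilon=\max_m\varepsilon_m .$$

**The critical layer.** Define
$$\ell^*=\tfrac12\log_q(KD),\qquad n_j=\min\{q^j,\,Kq^{L-j}\}=q^{\ell^*-|j-\ell^*|},$$
$$\Gamma=\Big(\prod_{j=1}^Ln_j\Big)^{1/L},\qquad \Gamma_m=\Gamma\,q^{(m-\ell^*)_+^2/L}.$$
Let $\ell_0=\lfloor\ell^*-\frac12\log_q(64\log V)\rfloor$ and $m_0=\ell_0-\lceil\log_2L\rceil$, so that $m_0=\ell^*-O(\log L)$. The *frame* $B$ is the set of cells with some coordinate smaller than $(w-2)2^{m_0}$ modulo $2^{\ell_0}$. It has density at most $d(w-2)/L$, and it is empty when $w=2$.

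We measure the generality of layer $m$ in two ways:
$$\omega_m=\frac{I(X;Z_m)}{D\log V},\qquad e_m=\mathbb E_{G'}\min_h\frac1K\sum_{k=1}^K\Pr\{h_k(Z_m,X_B)\ne Y^t_k\}.$$
The first is the information kept, in units of the entropy of the words. The second is the target error of the best head, of any form. Reusing the source labels on the target gives error $\arccos(\rho)/\pi+o(1)$.

Constants $C,c>0$ depend only on $d,w,\alpha,c_0,c_1,\rho$. Limits are taken as $L\to\infty$, uniformly in the network and the layer. All results below hold for large $L$, for all networks at once, on one event $\mathcal E$ that is determined by $G$ and has probability tending to one.

**Theorem 3.1 (location of the phase transition).** *Let Assumption 1 hold. Suppose that $\varepsilon\to0$ and $\|W\|^2\le SL\Gamma$, where $1\le S=D^{o(1)}$.*

1. *If $m\le m_0$, then $\omega_m\ge1-o(1)$ and $e_m\to0$.*
2. *If $m\ge\ell^*+\sqrt{3L\log_q(LS)}$, then $\omega_m\to0$ and $e_m\to\arccos(\rho)/\pi$.*

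Section 4 shows that the smallest squared norm of an accurate network is $\Gamma$, up to powers of $L$. The norm hypothesis therefore only asks for optimality within a factor $D^{o(1)}$. Under it, the transition occupies $o(L)$ layers around $\ell^*$. The two phases come from the following quantitative results.

**Theorem 3.2 (weight sharing forces generality).** *For every network and every $m\le m_0$, the words can be estimated from $(Z_m,X_B)$ with an expected fraction of errors at most $\pi\varepsilon_m+o(1)$. Moreover,*
$$\omega_m\ge1-C\varepsilon_m^{1/2}-o(1),\qquad e_m\le C\varepsilon_m^{1/3}+o(1).$$

**Theorem 3.3 (small norm forces forgetting).** *For every network and every $1\le m<L$ with $\varepsilon_m\le1/4$,*
$$I(X;Z_m)\le2D\left(\frac{CL\|W\|^2}{\Gamma_m}\right)^{L/(m+1)} .$$

**Remark 3.4.** Theorem 3.2 uses no bound on the weights. Its proof needs only that all units of the layer apply the same function to windows of side at most $(w-1)2^m$. Theorem 3.3 also says something about the general layers. Under the hypotheses of Theorem 3.1, any layer with $m\ge cL$ keeps only $D^{o(1)}$ nats per cell, however rich the cells are. Whatever the source task, such a general layer holds the words and little else.

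## 4. Selection of layers by weight decay

The next theorem gives the cost of solving the source task, and the extra cost of keeping a layer general.

**Theorem 4.1 (the price of generality).** *There is a constant $\varepsilon_0>0$ such that the following hold for $1\le m\le L-2$.*

1. *Every network with $\varepsilon\le\varepsilon_0$ has $\|W\|^2\ge c\Gamma/L$. If also $\omega_m\ge1/2$, then $\|W\|^2\ge c\Gamma_m/L$.*
2. *Some ReLU network of polynomial width has $\varepsilon\le D^{-1/2}$, $\omega_m\ge1-o(1)$, $e_m=o(1)$ and $\|W\|^2\le CL^2\Gamma_m$.*

Up to powers of $L$, generality is thus free until layer $\ell^*$, and extending it by $t$ layers multiplies the squared norm by $q^{t^2/L}$. For $K=D^\alpha$ the base cost is $\Gamma\asymp D^{(1+2\alpha-\alpha^2)/4}$.

**Corollary 4.2.** *Fix $0<\beta\le1/2$, and put $\lambda=D^{-\beta}/\Gamma$. Take any ReLU network whose objective $\varepsilon+\lambda\|W\|^2$ is within a factor $S_0=D^{o(1)}$ of the infimum over ReLU networks. Then both conclusions of Theorem 3.1 hold, with $S=CLS_0$.*

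For these networks, cutting after layer $m_0$ is safe, and cutting $cL$ layers later is not. The cut-off depends only on $D$, $K$ and $V$.

**Remark 4.3 (the window is sharp).** Take $S=L^2$ in Theorem 3.1. By Theorem 4.1, some admissible network is still general at layer $\ell^*+c\sqrt{L\log L}$. Another is already specific at layer $\ell^*+C\log L$, as shown in Supplement F.

## 5. Comparison with reported experiments

We ran no experiments, and the agreement noted here is qualitative. The model has about $\frac12\log_q(KD)$ general layers. This number grows with the number of labels and with the resolution, and generality ends through downsampling. These are three of the effects reported by Harun et al. (2024). Anonymous (n.d.) observes a transition when the source and target classes differ, and none when they agree. Likewise our transition occurs for every $\rho<1$, while for $\rho=1$ we have $e_m\le\varepsilon_m$ at every depth.

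The results have limits. Cells are independent, scores are additive in the words, and heads have unlimited capacity and target data. Theorem 3.3 does not cover shortcut connections. Corollary 4.2 concerns the population objective, and we do not prove that gradient descent reaches its approximate minimizers. We also leave open whether the frame can be dropped from $e_m$ when $w>2$, and whether the maximizer of projection correlation finds $\ell^*$.

## References

Anonymous. Selection of general convolutional layers with projection correlation. Manuscript submitted to ICML, n.d.

Cohen, N., Sharir, O., and Shashua, A. On the expressive power of deep learning: A tensor analysis. *COLT*, 2016.

Cover, T. and Thomas, J. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

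Diaconis, P. and Freedman, D. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

Gebelein, H. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *ZAMM*, 21, 1941.

Gilbert, A., Zhang, Y., Lee, K., Zhang, Y., and Lee, H. Towards understanding the invertibility of convolutional neural networks. arXiv:1705.08664, 2017.

Goldfeld, Z., et al. Estimating information flow in deep neural networks. *ICML*, 2019.

Harun, M. Y., Lee, K., Gallardo, J., Krishnan, G., and Kanan, C. What variables affect out-of-distribution generalization in pretrained models? *NeurIPS*, 2024.

Jacobsen, J.-H., Smeulders, A., and Oyallon, E. i-RevNet: Deep invertible networks. *ICLR*, 2018.

Jacot, A. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. *NeurIPS*, 2023.

Johnson, W. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

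Masarczyk, W., et al. The tunnel effect: Building data representations in deep neural networks. *NeurIPS*, 2023.

Nair, G. and Evans, R. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43, 2004.

Oseledets, I. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

Page, D. Average entropy of a subsystem. *Physical Review Letters*, 71, 1993.

Patel, N. and Shwartz-Ziv, R. Learning to compress: Local rank and information compression in deep neural networks. arXiv:2410.07687, 2024.

Plackett, R. and Burman, J. The design of optimum multifactorial experiments. *Biometrika*, 33, 1946.

Súkeník, P., Mondelli, M., and Lampert, C. Deep neural collapse is provably optimal for the deep unconstrained features model. *NeurIPS*, 2023.

Timor, N., Vardi, G., and Shamir, O. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.

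Wang, P., et al. Understanding deep representation learning via layerwise feature compression and discrimination. arXiv:2311.02960, 2023.

Wen, Y. and Jacot, A. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. *ICML*, 2024.

Yosinski, J., Clune, J., Bengio, Y., and Lipson, H. How transferable are features in deep neural networks? *NeurIPS*, 2014.

---

# Supplement

## A. Proof of Theorem 2.1

Consider one layer $\sigma\circ T$ with threshold $t$, and suppose that $U$ is given. Let $\Xi_i$ be the coordinates of $H-\mathbb E[H\mid U]$ in an orthonormal basis of right singular vectors of $T$. Let $s_i$ be the corresponding singular values, and put $\delta_i=\mathbb E\Xi_i^2$.

For each $i$ with $s_i>t$ and $\delta_i>0$, let $O_i$ be $\Xi_i$ plus independent Gaussian noise of variance $\delta_i/(s_i^2/t^2-1)$. Gaussians maximize entropy for a given second moment, so
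$$I(X;O\mid U)\le\sum_i\log^+(s_i/t).$$
The best linear estimate of $\Xi_i$ from $O_i$ has mean squared error $\delta_it^2/s_i^2$. Estimate the other coordinates by zero. This gives an estimate of $TH$ from $(U,O)$ with mean squared error
$$\sum_i\min(s_i,t)^2\delta_i\le t^2\,\mathrm{mmse}(H\mid U).$$
Applying $\sigma$ to the estimate does not increase the error.

Start from a constant $U$, and at each layer replace $U$ by $(U,O)$ and $H$ by $\sigma(TH)$. The chain rule gives the first claim. For (1), take $t_j^2=J\|T_j\|_F^2/R$ and use $\log^+x\le x^2$. If some $T_j=0$, the claim is trivial. ∎

## B. The event $\mathcal E$

We use four standard facts.

- **Gebelein (1941).** If $g,\tilde g$ are standard and jointly Gaussian with correlation $\theta$, then $|\mathrm{Cov}(\varphi(g),\tilde\varphi(\tilde g))|\le|\theta|\,(\mathrm{Var}\,\varphi(g)\,\mathrm{Var}\,\tilde\varphi(\tilde g))^{1/2}$.
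- **Signs.** The signs of such a pair differ with probability $\arccos(\theta)/\pi$.
- **Donsker–Varadhan.** $\mathbb E\varphi(X,U)\le I(X;U)+\log\mathbb E_\otimes e^{\varphi}$, where $\mathbb E_\otimes$ refers to the product of the marginals.
- **Davidson & Szarek (2001).** An $n\times r$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt r+t$ with probability at most $e^{-t^2/2}$.

At a level $\ell$, split the image into $N=q^{L-\ell}$ cubic blocks of $r=q^\ell$ cells, indexed by $p\in\Lambda_\ell$. For a word pattern $z\in\{1,\dots,V\}^r$, let $f_p(z)\in\mathbb R^K$ be the contribution to $f^s$ of block $p$ when it carries $z$. Put $F(z)=(f_p(z))_p\in\mathbb R^{KN}$. Write $F(z)=\sum_{i=1}^rF_i(z_i)$ as a sum over cells, so that $\sum_aF_i(a)=0$.

The event $\mathcal E$ is the intersection of (E1)–(E5). Expectations in these conditions are over the image only.

**(E1)** Let $g$ be standard Gaussian and $\chi(t)=\mathbb E\operatorname{sign}(\rho t+\sqrt{1-\rho^2}g)$. For $\varphi(t)=|t|$, $t^2$ and $|\chi(t)|$,
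$$K^{-1}\sum_k\mathbb E\varphi(f^s_k(X))=\mathbb E\varphi(g)+o(1).$$

The left side has mean $\mathbb E\varphi(g)$ over $G$. By Gebelein's inequality, its variance is at most $C\,\mathbb E|\langle\Psi(X),\Psi(X')\rangle|\le CD^{-1/2}$, where $X,X'$ are independent. Note that $|\chi(t)|=\operatorname{sign}(t)\chi(t)$, so $\mathbb E|\chi(g)|=1-2\arccos(\rho)/\pi$.

**(E2)** $\|G\|_F^2\le KD^2V$ and $K^{-1}\sum_k\Pr\{|f_k^s(X)|\le1/D\}\le D^{-1/2}/4$.

Both follow from Markov's inequality.

**(E3)** At level $\ell_0$, all patterns satisfy $\|F(z)-F(z')\|^2\ge K\,\mathrm{Ham}(z,z')/r$, where $\mathrm{Ham}$ is the Hamming distance.

This is the argument of Johnson & Lindenstrauss (1984). The $KN$ coordinates of $F(z)-F(z')$ are i.i.d. centered Gaussians of variance at least $2\,\mathrm{Ham}(z,z')/D$. Also $\Pr\{\chi^2_{KN}\le KN/2\}\le e^{-KN/16}$ and $KN\ge64\,r\log V$. A union bound over $V^{2r}$ pairs leaves a failure probability of at most $V^{-2r}$.

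**(E4)** At every level $\ell\ge\ell^*$, for uniform $z$ and all $y\in\mathbb R^{KN}$,
$$\mathbb Ee^{\langle y,F(z)\rangle}\le e^{CL\|y\|^2/N}.$$

Let $\Omega_z$ be the matrix with columns $F_i(z_i)$. For fixed $z$ its entries are i.i.d. $\mathcal N(0,1/D)$, and $KN\le r$. Take $t=2\sqrt{r\log V}$ in the operator norm bound. Then $\max_z\|\Omega_z\|_{\rm op}^2\le CL/N$, except with probability $V^{-r}$ per level. Hoeffding's lemma now gives
$$\log\mathbb Ee^{\langle y,F(z)\rangle}\le\tfrac12\sum_i\max_a\langle y,F_i(a)\rangle^2=\tfrac12\max_z\|\Omega_z^{\mathsf T}y\|^2 .$$

**(E5)** At level $\ell_0$, write $f^s_k(X)=b_k+\sum_pu_{k,p}$. Here $b_k$ comes from the frame, and $u_{k,p}$ from the rest of block $p$. Put
$$\Delta_k=|b_k|+\Big|\sum_p\mathbb Eu_{k,p}^2-1\Big|+\sum_p\mathbb E|u_{k,p}|^3 .$$
We require $K^{-1}\sum_k\mathbb E\Delta_k=o(1)$.

Averaged over $G$, the first term is at most $(|B|/D)^{1/2}$ and the third is at most $2N^{-1/2}$. The sum in the second term has mean $1-|B|/D$ and variance at most $2/D$. Since $N\to\infty$, Markov's inequality applies.

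## C. Proof of Theorem 3.2

**Lemma C.1.** *Let $(u_p,\tilde u_p)$ be independent centered pairs, with $u_p$ and $\tilde u_p$ equal in law, and let $b\in\mathbb R$. Let $u,\tilde u$ be the two sums, and define $\Delta$ as in (E5). For each $\gamma>0$ there is a $C_\gamma$, depending only on $\gamma$, such that*
$$\mathbb E(u-\tilde u)^2\le2\pi\Pr\{\operatorname{sign}(b+u)\ne\operatorname{sign}(b+\tilde u)\}+\gamma+C_\gamma\Delta .$$

*Proof.* The left side is at most $4(1+\Delta)$. It is therefore enough to prove the bound, without the last term, for small $\Delta$. If that failed, there would be counterexamples with $\Delta\to0$ and $\mathbb Eu\tilde u\to\theta$. By Lyapunov's central limit theorem, $(b+u,b+\tilde u)$ would converge to a standard Gaussian pair with correlation $\theta$. The left side would tend to $2(1-\theta)$, and the probability to $\arccos(\theta)/\pi\ge(1-\theta)/\pi$. This is a contradiction. ∎

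Work at level $\ell_0$, and let $\mathcal O=(Z_m,X_B)$. Let $\tilde X$ be a conditionally independent copy of $X$ given $\mathcal O$. Let $\delta$ be the expected fraction of cells at which the words of $X$ and $\tilde X$ differ.

*Step 1: the blocks decouple.* Unit $p$ of layer $m$ depends only on the cells in $2^mp+[0,(w-1)2^m)^d$. Assign it to the block containing $2^mp$. Every cell that it sees outside this block lies in $B$. Given $X_B$, the blocks, each with its assigned part of $Z_m$, are therefore independent. Hence the law of $X$ given $\mathcal O$ is a product over blocks, and the pairs of word patterns $(z_p,\tilde z_p)$ of $X$ and $\tilde X$ are independent given $X_B$.

*Step 2: equal scores force equal words.* The whole construction is invariant under translation by a block. So the law of $(z_p,\tilde z_p)$ does not depend on $p$. This is where weight sharing enters. Let $(z,\tilde z)$ have this common law. Given $\mathcal O$, the vectors $f_p(z_p)-f_p(\tilde z_p)$ are independent and centered. By (E3),
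$$\mathbb E\|f^s(X)-f^s(\tilde X)\|^2=\sum_p\mathbb E\|f_p(z)-f_p(\tilde z)\|^2=\mathbb E\|F(z)-F(\tilde z)\|^2\ge K\delta .\tag{2}$$

*Step 3: equal labels force equal scores.* We have
$$\Pr\{Y^s_k(X)\ne Y^s_k(\tilde X)\}=\tfrac12\,\mathrm{mmse}(Y_k^s\mid\mathcal O)\le\tfrac12\mathbb E(\widehat Y_k-Y_k^s)^2 .$$
Apply Lemma C.1 conditionally on $X_B$, average over $X_B$ and $k$, and use (E5). As $\gamma$ is arbitrary, (2) gives
$$\delta\le\bar\delta:=K^{-1}\mathbb E\|f^s(X)-f^s(\tilde X)\|^2\le\pi\varepsilon_m+o(1).$$
The words of $\tilde X$ are the claimed estimate.

*Step 4: consequences.* Fano's inequality and concavity bound the conditional entropy of the words given $\mathcal O$ by $CD\sqrt\delta\log V$. Hence
$$I(X;Z_m)\ge I(A;Z_m\mid X_B)\ge(D-|B|)\log V-CD\sqrt\delta\log V,$$
which is the bound on $\omega_m$.

For $e_m$, use the randomized head $Y^t(\tilde X)$. The best head is at least as good. Since $\mathbb E\|\Psi(X)-\Psi(\tilde X)\|^2\le4\delta$, the average of $(f_k^t(X)-f_k^t(\tilde X))^2$ over $k$, $G'$ and the images is at most $4\bar\delta$. Also $\Pr_{G'}\{|f^t_k(x)|\le t\}\le t/\sqrt{1-\rho^2}$ for every $x$. Therefore $e_m\le Ct+4\bar\delta/t^2$ for all $t>0$. Optimizing over $t$ gives $e_m\le C\bar\delta^{1/3}$. ∎

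## D. Proof of Theorem 3.3

The main work is the inequality
$$v_m\prod_{j>m}\frac{CL^2\|W_j\|_F^2}{n_j}\ge\frac cD .\tag{3}$$
It says that the upper layers need norms of order $n_j$ merely to read the source task from layer $m$. They have no spare gain with which to amplify a weak signal.

Work at level $\ell=\max\{m,\lceil\ell^*\rceil\}$, where $KN=n_\ell$.

*Step 1: a design of spliced images.* We use a Hadamard design (Plackett & Burman, 1946). Let $X^0,X^1$ be independent images. For $p\in\Lambda_\ell$, let $\bar p\in\mathbb F_2^{d(L-\ell)}$ list the binary digits of its coordinates. For each of the $2N^2$ indices
$$\tau=(b,u,g)\in\mathbb F_2\times\mathbb F_2^{d(L-\ell)}\times\Lambda_\ell,$$
let $X^\tau$ be the image whose block $p$ is block $p+g$ of $X^{b+\langle u,\bar p\rangle}$. For a cell $i$ in block $p$, write $\beta_\tau(i)=b+\langle u,\bar p\rangle$.

Draw one noise array $\xi$. For image $\tau$, use $\xi_{p+2^{\ell-m}g}$ at unit $p$ of layer $m$. Each image, together with its noise, has the law of $(X,\xi)$. Let $\mathbf y_\tau$ be the network's output on it. The vector $\mathbf y=(\mathbf y_\tau)_\tau$ lies in $[-1,1]^M$, where $M=2KN^2$.

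*Step 2: the design has few distinct units.* For $j\ge m$, define the *type* of unit $(j,p)$ in image $\tau$ to consist of

- the offset $2^jp+2^\ell g\in\Lambda_0$, and
- the pattern $i\mapsto\beta_\tau(2^jp+i)$ on the window $[0,(w-1)2^j)^d$.

At layer $m$, the type determines which cells of $X^0,X^1$ the unit sees and which noise it receives. At higher layers it determines the types of the unit's inputs, because their windows lie inside its own. So units of the same type have the same value.

Let $M_j$ be the number of types at layer $j$, and put $\kappa=2^{(w-1)^d}$. The window consists of $(w-1)^d$ aligned cubes of side $2^j$. If $j\le\ell$, there are $Nq^{\ell-j}$ offsets, and the pattern is constant on each cube. If $j>\ell$, there are $N$ offsets. On each cube the pattern is then a constant plus a linear form in the $d(j-\ell)$ low digits of the block index, and this form is the same for all cubes. In both cases
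$$M_j\le\kappa Nq^{|j-\ell|}.$$
At layer $L$ the type determines $\tau$.

Let $\mathbf H$ collect the noiseless values of layer $m$, one for each type. Then $\mathrm{Var}(\mathbf H)=M_mv_m\le\kappa Dv_m$. For fixed $\xi$, the vector $\mathbf y$ is obtained from $\mathbf H$ by a chain as in Theorem 2.1, with the noise absorbed into a bias. Its matrices satisfy
$$\|T_j\|_F^2\le w^dM_j\|W_j\|_F^2,\qquad m<j\le L.\tag{4}$$
The factor $w^d$ allows for inputs that coincide on the torus.

*Step 3: the outputs carry much information.* Let $\tau'=(b+1,u,g)$ and $\mathbf f_\tau=f^s(X^\tau)-f^s(X^{\tau'})$. If $z_p^0,z_p^1$ are the word patterns of the blocks of $X^0,X^1$, then
$$\mathbf f_\tau=\sum_p(-1)^{b+\langle u,\bar p\rangle}\big(f_p(z^0_{p+g})-f_p(z^1_{p+g})\big).$$
For distinct $p$, the sign vectors indexed by $(b,u)$ are orthogonal, with squared norm $2N$. Hence $\mathbf f$ is $\sqrt{2N}$ times a linear isometric image of $(F(z^0_p)-F(z^1_p))_p$. By (E4) and independence,
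$$\mathbb Ee^{\langle y,\mathbf f\rangle}\le e^{\nu\|y\|^2/2}\quad\text{for all }y,\qquad \nu=CL .$$
Apply Donsker–Varadhan with $\varphi=(\langle\mu,\mathbf f\rangle-\|\mu\|^2/2)/\nu$, where $\mu=\mathbb E[\mathbf f\mid U]$. For every $U$ this gives
$$\mathbb E\|\mathbb E[\mathbf f\mid U]\|^2\le2\nu\,I(X^0,X^1;U).\tag{5}$$

The images $X^\tau$ and $X^{\tau'}$ use disjoint blocks, so they are independent. Also $f^s$ is centered. By (E1), Cauchy–Schwarz and $\varepsilon_m\le1/4$,
$$\mathbb E\langle\mathbf y_\tau,\mathbf f_\tau\rangle=\mathbb E\langle\widehat Y,f^s(X)\rangle\ge K\big(\sqrt{2/\pi}-\tfrac12-o(1)\big)\ge K/4 .$$
Fix a value of $\xi$ for which $\mathbb E[\langle\mathbf y,\mathbf f\rangle\mid\xi]\ge M/4$. By (E1) we also have $\mathbb E\|\mathbf f\|^2\le4M$.

Suppose that $I(X^0,X^1;U)\le R:=M/(128\nu)$. Split $\mathbf y$ into $\mathbb E[\mathbf y\mid U]$ and the residual. By (5) and Cauchy–Schwarz,
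$$\frac M4\le\sqrt M\sqrt{2\nu R}+\sqrt{4M\,\mathrm{mmse}(\mathbf y\mid U)} .$$
The first term equals $M/8$, so $\mathrm{mmse}(\mathbf y\mid U)\ge M/256$.

*Step 4: proof of (3).* Apply (1) with this $R$, and use (4):
$$\frac M{256}\le\kappa Dv_m\prod_{j>m}\frac{CL^2\,q^{|j-\ell|}\,\|W_j\|_F^2}{n_\ell}.$$
If $\ell=m$, then $n_\ell q^{-|j-\ell|}=n_j$ for $j>m$. Otherwise $0\le\ell-\ell^*<1$, and $n_\ell q^{-|j-\ell|}\ge n_j/q^2$. This proves (3), and in particular $v_m>0$.

*Step 5: the lower layers.* Return to a single image, for which $\mathrm{Var}(X)\le D$. As a map between whole feature maps, layer $j$ has squared Frobenius norm at most $w^dq^{L-j}\|W_j\|_F^2$. For $\theta>0$, inequality (1) gives a $U$ with $I(X;U)\le\theta D$ and
$$\mathrm{mmse}(H_m\mid U)\le D\prod_{j\le m}\frac{CL\|W_j\|_F^2}{\theta q^j}.$$
Comparing $Z_m$ with a Gaussian centered at $\mathbb E[H_m\mid U]$ shows that
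$$I(X;Z_m\mid U)\le\frac{\mathrm{mmse}(H_m\mid U)}{2\eta^2v_m}.$$
Now use $I(X;Z_m)\le I(X;U)+I(X;Z_m\mid U)$, inequality (3), and $D\eta^{-2}\le C^L$:
$$\frac{I(X;Z_m)}D\le\theta+\theta^{-m}(CL^2)^L\prod_{j\le L}\frac{\|W_j\|_F^2}{n_j}\prod_{j\le m}\frac{n_j}{q^j}.$$
By the AM–GM inequality, the first product is at most $(\|W\|^2/(L\Gamma))^L$. The second equals $q^{-2\sum_{j\le m}(j-\ell^*)_+}$, which is at most $q^{-(m-\ell^*)_+^2}$. The right side is therefore at most $\theta+\theta^{-m}Q^L$, where $Q=CL\|W\|^2/\Gamma_m$. Take $\theta=Q^{L/(m+1)}$. ∎

## E. Proof of Theorem 3.1

Part 1 follows from Theorem 3.2. In part 2 we have $\Gamma_m\ge(LS)^3\Gamma$. Theorem 3.3 then gives $I:=I(X;Z_m)\le CD/L$, so $\omega_m\to0$.

The head $\operatorname{sign}\widehat Y$ shows, by (E1), that $e_m\le\arccos(\rho)/\pi+\varepsilon_m+o(1)$. For the lower bound we use a two-copy argument in the style of Diaconis & Freedman (1984).

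Take $\mathcal O$ and $\tilde X$ as in Supplement C. Put $\Theta=\langle\Psi(X),\Psi(\tilde X)\rangle$, and let $\Theta^\circ$ be the part contributed by cells outside $B$. The words outside $B$ are independent of $X_B$, so
$$I(A_{B^c};\tilde X)\le I(A_{B^c};Z_m\mid X_B)\le I .$$
Under the product of the marginals, and given $\tilde X$, the variable $\Theta^\circ$ is a sum of at most $D$ independent centered terms bounded by $1/D$. Hence $\mathbb E_\otimes\exp(D(\Theta^\circ)^2/4)\le\sqrt2$. Donsker–Varadhan gives
$$\mathbb E|\Theta|\le2\sqrt{(I+1)/D}+|B|/D=o(1).$$

Let $\zeta_k(x)=Y_k^t(x)-\chi(f_k^s(x))$. For fixed $x$, this is a function of the standard Gaussian $(G'\Psi(x))_k$, with mean zero and variance at most one. The law of $(X,\tilde X)$ does not involve $G'$. Gebelein's inequality therefore gives
$$\mathbb E_{G'}\mathbb E\big(\mathbb E[\zeta_k(X)\mid\mathcal O]\big)^2=\mathbb E\,\mathbb E_{G'}\zeta_k(X)\zeta_k(\tilde X)\le\mathbb E|\Theta| .$$
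Every head with values in $\{\pm1\}^K$ satisfies
$$\mathbb Eh_kY_k^t\le\mathbb E|\chi(f_k^s(X))|+\mathbb E\big|\mathbb E[\zeta_k(X)\mid\mathcal O]\big| .$$
Averaging over $k$ and $G'$, and using (E1), we get $1-2e_m\le1-2\arccos(\rho)/\pi+o(1)$. ∎

## F. Proofs for Section 4

**Theorem 4.1, part 1.** If $\omega_m\ge1/2$ and $\varepsilon_0\le1/4$, Theorem 3.3 gives $Q^{L/(m+1)}\ge(\log2)/4$ for $Q=CL\|W\|^2/\Gamma_m$. The exponent is at least one, so $Q\ge(\log 2)/4$. This proves the second claim. For small $\varepsilon_0$, Theorem 3.2 gives $\omega_{m_0}\ge1/2$. Since $\Gamma_{m_0}=\Gamma$, the first claim follows.

**Theorem 4.1, part 2.** Let $s=\max\{m,\lceil\ell^*\rceil\}\le L-2$, and code each word by $b=\lceil\log_2V\rceil\le CL$ bits. Use only the kernel offsets $\{0,1\}^d$, so that windows do not overlap. The layers are as follows.

- Layers 1 and 2 compute the bits of every word, using the network of Assumption 1.
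- Layers $3\le j\le s$ concatenate their inputs, so $\|W_j\|_F^2=bq^j$.
- Layer $s+1$ recovers the one-hot codes. The indicator of a word is $\mathrm{ReLU}(1-\mathrm{Ham}(\text{bits},\text{its code}))$, and this distance is affine in the bits.
- Each layer $j\ge s+2$ has a channel $(k,p)$ for every label $k$ and every $p\in\Lambda_j$. It holds the contribution that the unit's patch would make to $f_k^s$ at location $p$, plus a constant that keeps it nonnegative.

At layer $s+2$ these channels are affine in the one-hot codes. At later layers, channel $(k,p)$ is the sum over $e\in\{0,1\}^d$ of channel $(k,2p+e)$ of input $e$, so $\|W_j\|_F^2=qn_j$. The last layer also removes the constant, multiplies by $D$ and clips.

By Assumption 1 and (E2), the layers $1,2,s+1,s+2,L$ have norms at most $D^{C'}$, with $C'$ depending only on $d$ and $c_0$. The others have operator norm $1$ or $\sqrt q$. Hence all widths, all variances $v_j$, and the Lipschitz constants of all compositions of consecutive layers are bounded by a fixed power of $D$.

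For $c_1$ large enough, the noise at any one layer, and its effect on the output, are thus at most $1/D$ in root mean square norm. The noiseless output equals $Y_k^s$ unless $|f_k^s|\le1/D$, in which case it is off by at most one. So (E2) gives $\varepsilon\le D^{-1/2}$.

If $m\ge2$, rounding $Z_m$ recovers all the words with probability $1-o(1)$. Hence $\omega_m\ge1-o(1)$ and $e_m=o(1)$. For $m=1$ this follows from Theorem 3.2.

Since $D^{C'}\le C^L$, the norms satisfy
$$\prod_j\|W_j\|_F^2\le(CL)^L\prod_{j\le s}q^j\prod_{j>s}n_j=(CL\Gamma)^L\,q^{2\sum_{j\le s}(j-\ell^*)_+}\le(CL\Gamma_m)^L .$$
Multiply the $W_j$ by positive factors with product one, chosen to equalize their norms, and rescale the biases accordingly. ReLU is positively homogeneous and the noise is relative, so $\varepsilon$, $\omega_m$ and $e_m$ do not change. Now $\|W\|^2\le CL^2\Gamma_m$. ∎

**Corollary 4.2.** Theorem 4.1 with $m=1$ bounds the infimum by $D^{-1/2}+CL^2D^{-\beta}\le CL^2D^{-\beta}$. The given network therefore has $\varepsilon\le CL^2S_0D^{-\beta}\to0$ and $\|W\|^2\le CL^2S_0\Gamma$. Theorem 3.1 applies with $S=CLS_0$. ∎

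**Remark 4.3.** Take $s=\lceil\ell^*\rceil$ in the construction above. A layer $j\ge s+2$ has $Kq^{2(L-j)}=Dq^{-2(j-\ell^*)}$ coordinates in total. Each passes at most $\frac12\log(1+\eta^{-2})\le CL$ nats. Hence $I(X;Z_j)=o(D)$ for $j\ge\ell^*+C\log L$, and Supplement E gives $e_j\to\arccos(\rho)/\pi$. ∎
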